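# Optimal Asymptotic Rate of Quantized Broadcast Economic Dispatch on Strongly Connected Digraphs With $C^2$ Costs and Generic Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*— Quantized economic dispatch algorithms can converge linearly although each generator broadcasts only one symbol from a finite alphabet per round. We determine how small their asymptotic convergence factor can be on every fixed, known, strongly connected digraph with noiseless synchronous broadcasts. The answer is $2^{-R}$, where $R$ is the value of a linear program that depends only on the graph, the alphabet sizes, and the set of marginal generators. For strongly convex costs with Lipschitz gradients, every algorithm, even a nonlinear or randomized one, has factor at least $2^{-R}$ for almost every demand vector. If the costs are also twice continuously differentiable, a deterministic algorithm comes arbitrarily close to this factor on every strictly feasible instance, without knowing the marginal generators in advance. With $M$ symbols per broadcast, the optimum equals the cut-set value $1/M$ exactly when some agent is heard by all marginal generators other than itself. Two examples are solved exactly.**

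***Note to Practitioners*—The linear program converts a communication layout into the largest number of correct bits that a dispatch scheme can gain per round in the long run. This number can change when a generator reaches a capacity limit. It is a benchmark for high accuracy. The algorithm that approaches it uses long blocks and knowledge of the topology, and its transient may be long.**

***Index Terms*— Distributed economic dispatch, directed networks, quantized communication, lower bounds, network coding.**

## I. Introduction

In the economic dispatch problem (EDP), generators with private costs and loads must meet the total demand at minimum cost. When they coordinate over digital channels, every message comes from a finite alphabet. Quantizers with a shrinking scale nevertheless allow exact linear convergence, both for consensus [2] and for unconstrained optimization [3], [4].

Shi, Sun, and Mu [1] brought this technique to the EDP with non-quadratic costs and generation limits on a digraph. Each of their agents broadcasts a price symbol and a surplus symbol, so its alphabet has $M=(2K_r+1)(2K_s+1)$ letters. Their error bound is $O(\xi^t)$, where $\xi$ must exceed the spectral radius of a matrix built from the step sizes, the curvatures, and the mixing rates. Later low-bit allocation methods use sign messages [5] or quantized ADMM [6]. These works analyze particular iterations. They leave open which values of $\xi$ the channels themselves permit.

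Lower bounds for quantized optimization are known for two processors [7] and for a worker and a server [8]. For networks, the closest work concerns computing a sum over point-to-point links. There the main general tool is the cut-set bound [9]–[11], with sharper results for trees and for restricted protocols [10]. The cut-set bound is tight for a finite-field sum wanted at one node of an acyclic network [11]. With several receivers, solvability is as hard as multiple-unicast network coding [12]. When every node wants the sum, Zhou and Sun [13] give a cut-set converse and a scheme that packs aggregation and distribution trees. Their bounds differ by a factor approaching two already on a cycle, and they leave the improvement of either bound open. Tree schedules are optimal on symmetric full-duplex networks within the flow model of [14].

The setting of [1] differs from these in three ways. An agent sends the same symbol to all its listeners. Every agent has a private load. Finally, because of the generation limits, only the marginal generators need an accurate price. We show that this setting has an exact answer on every strongly connected digraph. The contributions are as follows.

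- We prove a lower bound for all algorithms that is in general stronger than the cut-set bound (Theorem 1). It holds for any fixed strongly convex costs with Lipschitz gradients, even public ones, and for almost every demand vector. The proof extracts from an arbitrary protocol a division of the summation work among the agents.
- For twice continuously differentiable costs, we construct an algorithm that approaches the bound on every strictly feasible instance (Theorem 2). Unlike the general bounds in [9]–[11] and [13], the two sides meet for every topology, every choice of alphabets, and every set of receivers.

The proofs use several classical tools: the rectangle property of protocols [15], Edmonds' argument on maximal vectors of a polymatroid [16], multicast network coding [17], [18], and temporally repeated flows [19]. Aggregating at several roots is the idea of [13], and encoding prediction errors on a shrinking scale is as in [1] and [2].

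Organization: Section II gives the model and the linear program. Section III presents the algorithm and proves both bounds. Section IV contains the examples, and Section V concludes.

Notations: Logarithms and entropies $H(\cdot)$ are in base two. For a vector $w$ and an index set $S$, we write $w(S)=\sum_{j\in S}w_j$ and $w_S=(w_j)_{j\in S}$.

## II. Preliminaries

This section describes the network, the dispatch problem, and the quantity that governs the optimal rate.

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. Agent $i$ *hears* agent $j$ if $(i,j)\in\mathcal E$. For $W\subseteq\mathcal V$, let $\partial W$ be the set of agents outside $W$ that are heard by some member of $W$, and let $\overline W=W\cup\partial W$.

*Assumption 1:* $\mathcal G$ is fixed and strongly connected.

In each round $t=1,2,\dots$, agent $j$ broadcasts one of $M_j\ge2$ symbols, and all agents that hear $j$ receive it without error. Silence counts as a symbol. Put $B_j=\log M_j\ge1$.

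### B. Problem Formulation

The EDP is

$$
\min_x\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=D:=\sum_{i=1}^n d_i,\qquad x_i\in[x_i^{\min},x_i^{\max}]. \tag{1}
$$

Agent $i$ holds $f_i$, $d_i$, and its finite limits $x_i^{\min}<x_i^{\max}$.

*Assumption 2:* Each $f_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex with $\nu$-Lipschitz derivative, and $\sum_i x_i^{\min}<D<\sum_i x_i^{\max}$.

*Assumption 3:* Each $f_i$ is twice continuously differentiable.

Assumptions 1 and 2 are those of [1]. Assumption 3 holds in both examples of [1], and the lower bound does not need it.

An *algorithm* specifies each broadcast of agent $i$, and its output $x_i(t)$ after round $t$, as Borel functions of its own data, the symbols it has received so far, and a shared random seed independent of the data. These functions may depend on $i$, $t$, $\mathcal G$, the alphabets, $\mu$, and $\nu$. Local computation is unrestricted. The method of [1], with any fixed parameters and initial values, is such an algorithm. The error is

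$$e(t)=\max_i|x_i(t)-x_i^*|,$$

where $x^*$ solves (1).

### C. Lagrange Multiplier and Marginal Generators

Define

$$
\phi_i(\lambda)=\min\{\max\{(f_i')^{-1}(\lambda),x_i^{\min}\},x_i^{\max}\},\qquad \psi_i=\phi_i-d_i,\qquad \Phi=\sum_i\psi_i .
$$

Each $\psi_i$ is nondecreasing and $1/\mu$-Lipschitz. Its difference quotients lie in $[1/\nu,1/\mu]$ on

$$I_i=[f_i'(x_i^{\min}),f_i'(x_i^{\max})],$$

and it is constant on either side of $I_i$. By Assumption 2, $\Phi$ has a smallest zero $\lambda^*$. The optimality conditions give $x_i^*=\phi_i(\lambda^*)$.

The set of *marginal generators* is

$$\mathcal K^*=\{i:\lambda^*\in I_i\}.$$

It is nonempty, since otherwise $\Phi$ would be constant near $\lambda^*$. Call $d$ *regular* if $\lambda^*$ is not an endpoint of any $I_i$. For fixed costs and limits, this excludes at most $2n$ values of $D$. At a regular $d$, the marginal generators are exactly those strictly inside their limits.

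*Lemma 1:* Under Assumption 2, every regular $d$ lies in the interior of a cube $\mathcal Q$ on which $\mathcal K^*$ is constant. On $\mathcal Q$, each $x_k^*$ with $k\in\mathcal K^*$ is a function of $D$ whose difference quotients are at least $\mu/(n\nu)$.

*Proof:* Take an open interval around $\lambda^*$ that contains no endpoint of any $I_i$. On it, $\sum_i\phi_i$ has difference quotients in $[1/\nu,n/\mu]$, so it maps the interval bijectively onto a neighborhood of $D$. Its inverse has difference quotients at least $\mu/n$. Compose this inverse with $\phi_k$. □

For nonempty $\mathcal K\subseteq\mathcal V$, define

$$
\begin{aligned}
R(\mathcal K)=\max_{R,\ w\ge0}\ &R\\
\text{s.t. }\ &w(\mathcal V)=R,\\
&w(\mathcal V\setminus\overline W)\le\sum_{j\in\partial W}(B_j-R)\quad\text{whenever }W\cap\mathcal K\ne\emptyset .
\end{aligned}\tag{2}
$$

One may read $w_j$ as the rate at which digits of the total mismatch are assembled at agent $j$. Each boundary agent of $W$ spends rate $R$ on partial sums and on the digits it assembles itself. What remains must carry into $W$ the digits assembled farther away.

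The set $W=\mathcal V\setminus\{j\}$ gives

$$R\le B_j\quad\text{unless }\mathcal K=\{j\}. \tag{3}$$

These inequalities are the cut-set bound for this model. Since $R=1/2$ is feasible, the maximum in (2) exists and is positive. If $\mathcal K=\{k\}$, then $R(\mathcal K)=\min_{j\ne k}B_j$, attained with all of $w$ placed at $k$.

## III. Algorithm Development

We first design an algorithm whose exponent approaches $R(\mathcal K^*)$. We then prove that this exponent is optimal.

### A. Algorithm Design

The algorithm uses two communication routines.

**1) Announcement.** The agents write finite strings in a self-delimiting code. They take turns flooding one bit each, for $n-1$ rounds per bit, until all strings have ended. If the longest string has $b$ bits, everyone learns all strings in $O(n^2(1+b))$ rounds and knows when the routine ends.

**2) Block summation.** Each agent holds an integer, and the members of a specified set $\mathcal K$ learn the sum. Given a tolerance $\varepsilon\in(0,1)$, we use the routine of Lemma 3 below with $R'=(1-\varepsilon/2)R(\mathcal K)$.

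Fix an integer $L\ge2$ and put

$$h_k=2^{-Lk},\qquad \delta=2^{-L-2},\qquad \beta=\frac{\delta}{3n\nu}.$$

Stage $k$ tests a price $\lambda_k$. Agent $i$ rounds the left derivative $\psi_i'(\lambda_k-)$ and corrects a linear prediction of its mismatch:

$$a_i^k=\beta\lfloor\psi_i'(\lambda_k-)/\beta\rfloor, \tag{4a}$$

$$s_i^k=s_i^{k-1}+a_i^{k-1}(\lambda_k-\lambda_{k-1})+h_kz_i^k. \tag{4b}$$

Here $z_i^k$ is the unique integer for which $h_k\le s_i^k-\psi_i(\lambda_k)<2h_k$. Write $a^k,s^k,z^k$ for the sums over $i$. They also satisfy (4b), and

$$\Phi(\lambda_k)+nh_k\le s^k<\Phi(\lambda_k)+2nh_k. \tag{5}$$

Stage $k$ *succeeds* if $s^k<0$. In that case a damped Newton step is taken and a fallback price is stored:

$$
\lambda_{k+1}=\lambda_k+(1-\delta)\frac{|s^k|}{\hat a^k},\qquad \lambda^{\rm f}\leftarrow\lambda_k+\frac{\mu}{2n}|s^k|, \tag{6}
$$

where $\hat a^k=\max\{a^k,1/\nu\}$. Otherwise $\lambda_{k+1}=\lambda^{\rm f}$, or $\lambda_{k+1}=\lambda_k-1$ if no fallback price has been stored yet.

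**Algorithm 1** Block-Coded Distributed EDP Scheme

**Initialize:** $\lambda_{-1}=\lambda_0=0$, $c_{-1}=0$, $\mathcal K_{-1}=\mathcal V$, $s_i^{-1}=a_i^{-1}=0$, $x_i=x_i^{\min}$.

**For** $k=0,1,\dots$:

1. The lowest-numbered member of $\mathcal K_{k-1}$ announces $c_k-2c_{k-1}$, where $c_k=\lfloor2^k\lambda_k\rfloor$. All agents form $J_k=[2^{-k}c_k,\,2^{-k}(c_k+2)]$.
2. Each agent $i$ announces whether $I_i$ meets $J_k$. Let $\mathcal K_k$ consist of the agents for which it does, or be $\{1\}$ if there are none. If $\mathcal K_k\ne\mathcal K_{k-1}$, the speaker of Step 1 announces $z^0,\dots,z^{k-1}$.
3. Each agent sets its output to $\phi_i(\lambda_k)$ and computes (4).
4. Each agent announces the integer $(a_i^k-a_i^{k-1})/\beta$ and the binary length of $|z_i^k|$.
5. Block summation delivers $z^k$ to $\mathcal K_k$, whose members compute $s^k$ and $\lambda_{k+1}$.

*Remark 1:* Every step uses only available information. The prices $\lambda_0,\dots,\lambda_k$ are determined by the announcements and by $z^0,\dots,z^{k-1}$. By induction, they are known in $\mathcal K_{k-1}$ and, after Step 2, in $\mathcal K_k$. An agent outside $\mathcal K_k$ has $\psi_i$ constant on a neighborhood of $J_k\ni\lambda_k$, so it can evaluate $\psi_i$ and its derivative without knowing $\lambda_k$. An agent outside $\mathcal K_{k-1}$ has $a_i^{k-1}=0$, so it does not need the price increment in (4b).

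### B. Optimality Proof

Lemma 2 shows that integers cannot be summed at a rate above $R(\mathcal K)$, and Lemma 3 shows that this rate can be approached. Theorems 1 and 2 transfer these facts to the EDP. Corollary 1 treats equal alphabets.

*Lemma 2:* Let Assumption 1 hold, let $\mathcal K\ne\emptyset$, and let each agent $i$ hold $Z_i\in\{0,\dots,q-1\}$. Suppose that after $t$ rounds of a deterministic protocol, all members of $\mathcal K$ output $\sum_iZ_i$ correctly on a fraction $p>0$ of the inputs. Then

$$\log q\le R(\mathcal K)\Big(t+(n+2)\log\frac2p+\log n\Big). \tag{7}$$

*Proof:* See Appendix A. □

*Lemma 3:* Let Assumption 1 hold, let $\mathcal K\neq\emptyset$, and let $0<R'<R(\mathcal K)$. There is a constant $c$ such that, for every commonly known integer $b\ge0$, a deterministic protocol delivers the sum of integers $|z_i|<2^b$ to all of $\mathcal K$ in a fixed number of rounds not exceeding $b/R'+c$.

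*Proof:* See Appendix B. □

*Theorem 1:* Let Assumptions 1 and 2 hold. Fix the costs and limits, which may be known to all agents, and fix any algorithm. For Lebesgue-almost every demand vector $d$ allowed by Assumption 2, with probability one,

$$\liminf_{t\to\infty}e(t)^{1/t}\ge2^{-R(\mathcal K^*)}. \tag{8}$$

*Proof:* Let $\mathcal Q=o+[0,\sigma)^n$ be a cube from Lemma 1, and write $R=R(\mathcal K^*)$. For an integer $q\ge1$, a uniform point of $\mathcal Q$ can be written as

$$d=o+\frac{\sigma}{q}(Z+\vartheta),$$

where $Z$ and $\vartheta$ are independent and uniform on $\{0,\dots,q-1\}^n$ and $[0,1)^n$, respectively.

Condition on $\vartheta$ and the seed. The algorithm becomes a deterministic protocol with inputs $Z_i$. By Lemma 1, for $k\in\mathcal K^*$, distinct values of $\sum_iZ_i$ give values of $x_k^*$ at least $\mu\sigma/(n\nu q)$ apart. If $e(t)$ is less than half this distance, every $k\in\mathcal K^*$ recovers $\sum_iZ_i$ by choosing the value of $x_k^*$ nearest to $x_k(t)$. Solving (7) for $p$ and averaging over the conditioning gives

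$$
\Pr\Big\{e(t)<\frac{\mu\sigma}{2n\nu q}\Big\}\le2\big(n\,2^t q^{-1/R}\big)^{1/(n+2)}. \tag{9}
$$

Take $q=\lceil2^{R''t}\rceil$ with $R''>R$. The right side of (9) is then summable in $t$. By the Borel–Cantelli lemma, $\liminf e(t)^{1/t}\ge2^{-R''}$ almost surely. Let $R''$ decrease to $R$ along a sequence. Fubini's theorem gives (8) for almost every $d\in\mathcal Q$.

Countably many such cubes cover the regular demand vectors. The remaining vectors lie in finitely many hyperplanes. □

*Theorem 2:* Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There is an $L$, depending only on $\mathcal G$, the alphabets, and $\varepsilon$, such that on every instance satisfying Assumptions 2 and 3, Algorithm 1 achieves

$$e(t)\le C\,2^{-(1-\varepsilon)R(\mathcal K^*)t}\qquad\text{for all }t. \tag{10}$$

The constant $C$ may depend on the instance.

*Proof:* We establish global convergence, then the local contraction, and finally the duration of a stage. Every stage takes finitely many rounds.

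*Step 1: Global convergence.* At a successful stage, (5) gives $\Phi(\lambda_k)<s^k<0$, so $\lambda_k<\lambda^*$. Since $\Phi$ is $n/\mu$-Lipschitz, the stored price satisfies

$$\Phi(\lambda^{\rm f})\le\Phi(\lambda_k)+|s^k|/2<0.$$

Suppose that all stages from some point on fail. The price then either stays at $\lambda^{\rm f}$ or tends to $-\infty$. In both cases $\Phi(\lambda_k)$ is eventually a negative constant. Since $h_k\to0$, (5) forces a success, which is a contradiction. Hence infinitely many stages succeed.

Because $\hat a^k\le n/\mu$ and $\delta\le1/2$, the Newton point in (6) is at least $\lambda^{\rm f}$. The next successful price after a success at stage $k$ is therefore at least $\lambda_k+\mu|s^k|/(2n)$. So the successful prices increase to a limit no larger than $\lambda^*$, and $s^k\to0$ along them. By (5), the limit is a zero of $\Phi$, and so it equals $\lambda^*$.

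*Step 2: Local contraction.* By Assumption 3, on a short interval immediately to the left of $\lambda^*$, each $\psi_i$ is either constant or continuously differentiable with derivative in $[1/\nu,1/\mu]$. Moreover, $\psi_i'$ has a limit $\alpha_i$ as $\lambda\uparrow\lambda^*$. Not all the $\psi_i$ are constant there, because $\lambda^*$ is the smallest zero. Hence $\alpha:=\sum_i\alpha_i\ge1/\nu$.

Choose $\rho>0$ such that $|\psi_i'-\alpha_i|\le\beta$ on $\Lambda=(\lambda^*-\rho,\lambda^*)$ for all $i$. By Step 1, there is a successful stage $k$ with $\lambda_k\in\Lambda$ and $2n\nu h_k<\rho/2$. At any such stage,

$$|a_i^k-\alpha_i|\le2\beta,\qquad |\hat a^k-\alpha|\le2n\beta .$$

For $\lambda\in\Lambda$, the quotient $-\Phi(\lambda)/(\lambda^*-\lambda)$ is within $n\beta$ of $\alpha$. Therefore

$$-\Phi(\lambda)=\theta(\lambda)\,\hat a^k(\lambda^*-\lambda),\qquad|\theta(\lambda)-1|\le3n\beta\nu=\delta . \tag{11}$$

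Put $\Delta_k=\lambda^*-\lambda_k$ and $\eta_k=s^k-\Phi(\lambda_k)\in[nh_k,2nh_k)$. From (6) and (11),

$$\Delta_{k+1}=\big(1-(1-\delta)\theta(\lambda_k)\big)\Delta_k+(1-\delta)\frac{\eta_k}{\hat a^k}.$$

The coefficient of $\Delta_k$ lies in $[0,2\delta]$, so

$$(1-\delta)\frac{nh_k}{\hat a^k}\le\Delta_{k+1}\le2\delta\Delta_k+2n\nu h_k. \tag{12}$$

Thus $\lambda_{k+1}\in\Lambda$. Applying (11) at $\lambda_{k+1}$ gives

$$-\Phi(\lambda_{k+1})\ge(1-\delta)^2nh_k>\tfrac12nh_k\ge2nh_{k+1}.$$

By (5), stage $k+1$ also succeeds. By induction, all later stages succeed and satisfy (12). Since $2\delta h_{k-1}=h_k/2$,

$$\frac{\Delta_{k+1}}{h_k}\le\frac12\,\frac{\Delta_k}{h_{k-1}}+2n\nu .$$

Consequently, for all large $k$,

$$0<\Delta_k\le5n\nu h_{k-1}. \tag{13}$$

*Step 3: Duration of a stage.* Let $k$ be large. The rounding errors $s_i^k-\psi_i(\lambda_k)$ and $s_i^{k+1}-\psi_i(\lambda_{k+1})$ differ by at most $2h_k$. Also $0<\lambda_{k+1}-\lambda_k\le\Delta_k$, and $|\psi_i'-a_i^k|\le3\beta$ on $\Lambda$. Hence (4b) and (13) yield

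$$h_{k+1}|z_i^{k+1}|\le2h_k+3\beta\Delta_k\le2h_k+5\delta h_{k-1}<4h_k .$$

So $|z_i^{k+1}|<2^{L+2}$.

The announcements are short. The integers $(a_i^k-a_i^{k-1})/\beta$ have absolute value at most $2$. Since $L\ge2$, (13) gives $2^k\Delta_{k-1}\to0$. Therefore $|c_k-2c_{k-1}|\le3$ and $\lambda^*\in J_k$ for large $k$. The length of $J_k$ tends to zero and the $I_i$ are closed, so eventually $\mathcal K_k=\mathcal K^*$. After that, no history is announced in Step 2 of the algorithm.

All but finitely many stages thus last at most

$$T=\frac{L}{(1-\varepsilon/2)R(\mathcal K^*)}+C_0\log L$$

rounds, where $C_0$ depends only on $\mathcal G$, the alphabets, and $\varepsilon$. There are finitely many possible marginal sets. We can therefore choose one $L$ for which $L/T\ge(1-\varepsilon)R(\mathcal K^*)$ holds for all of them.

By round $t$, at least $t/T-O(1)$ stages are complete. For large $k$, the outputs of stage $k$ have error at most $\Delta_k/\mu=O(2^{-Lk})$. This proves (10). □

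*Remark 2:* In the sense of Theorems 1 and 2, the optimal factor is

$$\xi^*=2^{-R(\mathcal K^*)}.$$

The costs affect it only through $\mathcal K^*$. For almost every demand, no choice of momentum, weights, or quantizer in [1] can give $\xi<\xi^*$. The result is asymptotic, and we do not claim that $C$ in (10) is uniform over the costs.

*Corollary 1:* Let Assumptions 1–3 hold, let $M_j=M$ for all $j$, and let $m=|\mathcal K^*|$. Define

$$
\gamma=\sup\big\{w(\mathcal V):\ w\ge0,\ \ w(\mathcal V\setminus\overline W)\le|\partial W|\ \text{ whenever }W\cap\mathcal K^*\ne\emptyset\big\}. \tag{14}
$$

Then $\xi^*=M^{-\gamma/(1+\gamma)}$, read as $1/M$ when $\gamma=\infty$. Moreover,

$$M^{-1}\le\xi^*\le M^{-m/(2m-1)}. \tag{15}$$

Equality holds on the left if and only if some agent is heard by every marginal generator other than itself.

*Proof:* Put $B=\log M$. By (3), $R\le B$. Dividing $w$ by $B-R$ shows that a value $0\le R<B$ is feasible in (2) exactly when $R/(B-R)\le\gamma$. Since the feasible set is closed, the formula follows.

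We have $\gamma=\infty$ exactly when some coordinate $w_j$ occurs in no constraint of (14). This means that $j\in\overline{\{k\}}$ for every $k\in\mathcal K^*$, which is the stated condition. It always holds when $m=1$.

For $m\ge2$, put weight $1/(m-1)$ on each marginal generator. A set $\mathcal V\setminus\overline W$ in (14) contains at most $m-1$ of them, and $\partial W\ne\emptyset$ unless $W=\mathcal V$. So this weighting is feasible, and $\gamma\ge m/(m-1)$. □

## IV. Examples

Both examples are exact calculations. The first evaluates the optimum for the test system of [1]. The second shows that the upper bound in (15) is sharp.

*Example 1:* Take the five quadratic generators of [1, Example 1], for which

$$I_1=[2,8.4],\quad I_2=[3,8.4],\quad I_3=[4,8.9],\quad I_4=[4,8.2],\quad I_5=[2.5,8.9].$$

The two weight lists printed there have slightly different supports. We use the arcs of the push matrix together with the arc from 3 to 4 of the pull matrix. Agents $1,\dots,5$ then hear $\{3,5\}$, $\{1,3\}$, $\{2\}$, $\{3\}$, and $\{2,4\}$, respectively. With equal alphabets, the optimal factors are as follows.

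| Total demand (endpoints rounded) | $\mathcal K^*$ | Optimal $w$ in (14) | $\xi^*$ |
|---|---|---|---|
| $60.42<D<365.41$ | $\{1,2,3,4,5\}$ | $(0,1,2,1,0)$ | $M^{-4/5}$ |
| $365.42<D<376.60$ | $\{1,2,3,5\}$ | $(0,2,2,0,1)$ | $M^{-5/6}$ |
| $376.61<D<390$ | $\{3,5\}$ | unbounded | $M^{-1}$ |

To verify the table, note that $W=\{3\},\{5\},\{4\},\{1\}$ give, in that order,

$$w_1+w_4+w_5\le1,\quad w_1+w_3\le2,\quad w_1+w_2+w_5\le1,\quad w_2+w_4\le2 .$$

The first three inequalities give $\gamma\le4$ in the first row. In the second row the third inequality is absent, and the others give $\gamma\le5$.

The listed vectors satisfy the applicable inequalities, and also $w_2\le2$, which comes from $W=\{1,4\}$. Every other nonempty $W$ has $\mathcal V\setminus\overline W\subseteq\{1,4,5\}$, a set of weight one. So both vectors are feasible. In the last row, both marginal generators hear agent 2.

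The simulation in [1] has $D=380$, $M=1001^2$, and $\xi=0.95$. The asymptotic optimum for those channels is $1001^{-2}$. Even binary broadcasts allow every factor above $1/2$.

*Example 2:* Consider a directed ring with $n\ge3$ and equal alphabets, in which agent $i$ hears only agent $i-1$. The set $W=\{k\}$ gives

$$w(\mathcal V)-w_k-w_{k-1}\le1,\qquad k\in\mathcal K^*. \tag{16}$$

Suppose that $m\ge2$ and that no two marginal generators are adjacent. The pairs $\{k-1,k\}$ are then disjoint, and summing (16) gives $(m-1)\gamma\le m$. Thus $\xi^*=M^{-m/(2m-1)}$, which attains the upper bound in (15). In particular, two adjacent marginal generators give $\xi^*=M^{-1}$, while two nonadjacent ones give $\xi^*=M^{-2/3}$.

If all generators are marginal, summing (16) gives $\gamma\le n/(n-2)$, and the uniform weights $1/(n-2)$ attain this value. Hence $\xi^*=M^{-n/(2n-2)}$, which corresponds to the rate of the cycle scheme in [13]. For almost every such demand, the method of [1] with $K_r=K_s=K$ must therefore have $\xi\ge(2K+1)^{-n/(n-1)}$.

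## V. Conclusion

For strongly convex $C^2$ costs with Lipschitz gradients and almost every strictly feasible demand, the linear program (2) gives the optimal asymptotic factor of quantized broadcast dispatch on any known strongly connected digraph. Summation along trees followed by coded distribution to the marginal generators approaches this factor, and no nonlinear or randomized method beats it. The lower bound uses both that each agent sends a single broadcast and that every agent has a private load. Networks with load-free relays, and the best finite-time constants, are not settled here.

## Appendix

### A. Proof of Lemma 2

*Proof:* Put $\ell=\log q$, $a=\log(2/p)$, and $Y=\sum_iZ_i$. Let $T_j$ be the list of the $t$ symbols broadcast by agent $j$, and let $T=T_{\mathcal V}$. If $\mathcal K=\{k\}$, also append $Z_k$ to $T_k$. In that case $k\notin\partial W$ for every $W$ meeting $\mathcal K$. So in all cases, $T_{\partial W}$ takes at most $2^{tB(\partial W)}$ values for such $W$.

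Induction on the rounds gives two facts.

- **(P1)** The inputs that produce a given value of $T$ form a product set $A_1\times\dots\times A_n$.
- **(P2)** For every $W$, the pair $(Z_W,T_{\partial W})$ determines $T_W$ and the outputs of all agents in $W$.

First, we show that the transcript nearly determines the input. Let $E$ be the set of inputs on which all of $\mathcal K$ is correct. Call a product set from (P1) *dense* if at least a fraction $p/2$ of it lies in $E$. Let $E'$ be the part of $E$ lying in dense product sets. The other product sets contain at most $pq^n/2$ points of $E$, so $|E'|\ge2^{-a}q^n$.

Consider a dense product set and an index $j$ for which there is some $k\in\mathcal K\setminus\{j\}$. If only $Z_j$ varies within the product set, the output of $k$ is constant, while $Y$ takes distinct values. So each line in direction $j$ contains at most one point of $E$, which forces $|A_j|\le2/p=2^a$. If no such $k$ exists, then $\mathcal K=\{j\}$ and $|A_j|=1$ by construction.

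From now on let $Z$ be uniform on $E'$. The sum $Y$ has at most $nq$ values, and each is taken by at most $q^{n-1}$ inputs. Hence

$$H(Z)\ge n\ell-a,\qquad H(Z\mid T)\le na,\qquad \ell-a\le H(Y)\le\ell+\log n. \tag{17}$$

Second, we bound the set function

$$g(S)=H(T_S\mid Y),$$

which is nonnegative and submodular, with $g(\emptyset)=0$. By (P2) applied to $\mathcal V\setminus S$, the pair $(T_S,Z_{\mathcal V\setminus S})$ determines $T$. Therefore

$$H(Z)\le H(Y)+g(S)+\ell\,|\mathcal V\setminus S|+H(Z\mid T).$$

With $c=(n+1)a+\log n$, (17) gives

$$g(S)+\ell\,|\mathcal V\setminus S|\ge(n-1)\ell-c\qquad\text{for all }S. \tag{18}$$

If $W$ meets $\mathcal K$, then on $E'$ the pair $(Z_W,T_{\partial W})$ determines both $Y$ and $T_{\overline W}$. Thus $H(Y)+g(\overline W)\le\ell|W|+tB(\partial W)$, and

$$g(\overline W)\le(|W|-1)\ell+tB(\partial W)+a. \tag{19}$$

Third, we turn $g$ into a vector, following Edmonds [16]. Let $y$ maximize $y(\mathcal V)$ subject to

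$$0\le y_j\le\ell\ \text{ for all }j,\qquad y(S)\le g(S)\ \text{ for all }S.$$

Call $S$ *tight* if $y(S)=g(S)$. If $S$ and $S'$ are tight, then

$$y(S\cup S')=g(S)+g(S')-y(S\cap S')\ge g(S)+g(S')-g(S\cap S')\ge g(S\cup S').$$

So the union $S_0$ of all tight sets is tight. Every $j\notin S_0$ has $y_j=\ell$, since otherwise $y_j$ could be increased. By (18),

$$y(\mathcal V)=g(S_0)+\ell\,|\mathcal V\setminus S_0|\ge(n-1)\ell-c.$$

Put $v_j=\ell-y_j\ge0$. Then $v(\mathcal V)\le\ell+c$. For every $W$ meeting $\mathcal K$, (19) gives

$$v(\overline W)\ge\ell\,|\overline W|-g(\overline W)\ge\ell+\ell\,|\partial W|-tB(\partial W)-a. \tag{20}$$

Finally, we normalize. Obtain $v'\ge0$ with $v'(\mathcal V)=\ell$ by raising coordinates of $v$ if $v(\mathcal V)\le\ell$, and by lowering them otherwise. Then $v'(S)\ge v(S)-c$ for every $S$. Let $t'=t+a+c$. If $W\ne\mathcal V$ meets $\mathcal K$, strong connectivity gives $B(\partial W)\ge1$. So (20) implies

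$$v'(\mathcal V\setminus\overline W)\le tB(\partial W)-\ell\,|\partial W|+a+c\le\sum_{j\in\partial W}(t'B_j-\ell).$$

The constraint for $W=\mathcal V$ is trivial. Hence $(R,w)=(\ell/t',v'/t')$ is feasible in (2). This gives $\ell\le R(\mathcal K)\,t'$, which is (7). □

### B. Proof of Lemma 3

*Proof:* We use the linear multicast theorem [17], [18] in the following form. Suppose that an acyclic network with unit-capacity arcs has a flow of value $h$ from its source to each of several sinks. Then, over any finite field with more elements than there are sinks, a linear code delivers the same $h$ source symbols to every sink, using each arc once.

First, we round a solution of (2). Let $(R,w)$ be optimal, with all of $w$ at $k$ if $\mathcal K=\{k\}$. For a large integer $u$, put

$$\omega_j=\lfloor uw_j\rfloor,\qquad r=\omega(\mathcal V),\qquad b_j=\lceil uB_j\rceil,\qquad p_j=b_j-r+\omega_j .$$

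Then $uR-n\le r\le uR$, so $b_j-r\ge u(B_j-R)$. We have $p_j\ge0$: this follows from (3) if $\mathcal K\ne\{j\}$, and from $\omega_j=r$ otherwise. For $W$ meeting $\mathcal K$, (2) gives

$$p(\partial W)\ge u\,w(\mathcal V\setminus\overline W)+\omega(\partial W)\ge r-\omega(W). \tag{21}$$

Let $P\ge2n$ be prime, and group the rounds into *frames* of length $\tau=\lceil(u+1)\log P\rceil$. Since $(u+1)B_j\ge b_j$, agent $j$ can broadcast $b_j$ elements of $\mathbb F_P$ per frame.

Each agent writes $z_i+2^b$ in base $A=\lfloor P/n\rfloor$. It divides the digit positions into $N=\lceil(b+1)/(r\log A)\rceil$ batches of $r$ positions. In each position, the sum of the $n$ digits is less than $P$. The positionwise sums in $\mathbb F_P$ therefore determine $\sum_iz_i$.

Second, we aggregate. In every batch, assign $\omega_j$ positions to agent $j$, and fix a spanning tree directed toward $j$. For these positions of batch $\iota\in\{1,\dots,N\}$, an agent at depth $h\ge1$ adds its own digits to the partial sums of its children. It broadcasts the results in frame $\iota+n-h$. Agent $j$ thus knows its $\omega_j$ complete sums at the start of frame $\iota+n$. Agent $i$ spends at most $r-\omega_i$ field elements per frame on aggregation, which leaves it $p_i$.

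Third, we find routes to a fixed $k\in\mathcal K$. Split each agent $j$ into an arc $j^-\to j^+$ of capacity $p_j$. Add an arc $j^+\to i^-$ of infinite capacity whenever $i$ hears $j$. Join a source to each $j^-$ with capacity $\omega_j$, and take $k^-$ as the sink.

For a finite cut, let $W\ni k$ be the set of $j$ for which $j^-$ is on the sink side. The cut contains the source arcs into $W$ and the arc $j^-\to j^+$ of every $j\in\partial W$. By (21), its capacity is at least $r$. The integral max-flow theorem [19] therefore gives $r$ simple paths in $\mathcal G$ ending at $k$, possibly of length zero. Exactly $\omega_j$ of them start at $j$, and at most $p_j$ of them leave $j$.

Fourth, we serve all of $\mathcal K$ at once. Form an acyclic network with vertices $(j,s)$ and $(j,s)'$ for $1\le s\le N+2n$. They represent the knowledge of agent $j$ at the start of frame $s$ and its broadcast in that frame. Insert the following unit arcs wherever both ends exist:

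- $p_j$ arcs from $(j,s)$ to $(j,s)'$;
- $rN$ arcs from $(j,s)'$ to $(i,s+1)$ whenever $i$ hears $j$;
- $rN$ arcs from $(j,s)$ to $(j,s+1)$;
- $\omega_j$ arcs from a source to $(j,\iota+n)$ for each batch $\iota$.

For $k\in\mathcal K$, send each batch along the $r$ paths found above, one hop per frame, and then keep it at $k$. Each path uses agent $j$ at most once per frame and has at most $n-1$ hops. This is a feasible flow of value $rN$ to $(k,N+2n)$.

By the multicast theorem, one linear code over $\mathbb F_P$ serves all these sinks. The source has exactly $rN$ outgoing arcs, so their contents are an invertible linear image of the source symbols. We may therefore let these arcs carry the complete sums that aggregation has produced at their heads.

The code can be run on $\mathcal G$. In frame $s$, agent $j$ broadcasts the $p_j$ symbols entering $(j,s)'$, and each listener computes the symbols leaving that vertex. Every member of $\mathcal K$ then learns all the positionwise sums.

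The protocol takes

$$(N+2n)\tau\le \frac{\tau}{r\log A}\,b+c$$

rounds, with $c$ independent of $b$. As $P\to\infty$, the ratio $r\log A/\tau$ tends to $r/(u+1)$, which tends to $R$ as $u\to\infty$. Choose $u$, and then $P$, so that the ratio exceeds $R'$. □

## References

[1] X. Shi, C. Sun, and C. Mu, "Distributed economic dispatch algorithm with quantized communication mechanism," *IEEE Trans. Autom. Sci. Eng.*, 2025, doi: 10.1109/TASE.2024.3487214.

[2] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, no. 2, 2011.

[3] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," *IEEE Trans. Autom. Control*, vol. 68, no. 9, 2023.

[4] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

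[5] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," 2026, *arXiv:2610.24431*.

[6] X. Du, B. Han, I. Notarnicola, K. H. Johansson, and A. I. Rikos, "Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication," 2026, *arXiv:2604.14861*.

[7] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, 1987.

[8] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[9] O. Ayaso, D. Shah, and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[10] H.-I. Su and A. El Gamal, "Distributed lossy averaging," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

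[11] H. Kowshik and P. R. Kumar, "Optimal function computation in directed and undirected graphs," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[12] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[13] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," 2026, *arXiv:2602.22482*.

[14] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," 2026, *arXiv:2610.15704*.

[15] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[17] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[18] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

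[19] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton Univ. Press, 1962.
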